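# LESS SMOOTH NORMS CAN ACCELERATE THE SHRINKING PROJECTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how the norm of the target space $X$ affects the speed of Dadashi's shrinking projection algorithm for the split common null point problem. If $X$ is 2-uniformly smooth, the steps lie below an explicit bound and the parameter of the metric resolvent is constant, then linear convergence of a single orbit forces its limit to have a Lagrange multiplier. This property characterises 2-uniform smoothness among uniformly convex smooth spaces of dimension at least three. For an explicit planar problem without a multiplier, with random steps and a starting point off the axes, convergence is at best polynomial when $X=\ell_p^3$ and $2\le p\le5$, but almost surely linear when $1<p<3/2$.

2020 *Mathematics subject classification*: primary 47H05; secondary 46B20, 47J25.

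*Keywords and phrases*: split common null point problem, shrinking projection algorithm, linear convergence, Lagrange multiplier, 2-uniformly smooth space.

## 1. Introduction

Let $T$ be a nonzero bounded linear operator from a real Hilbert space $H$ into a uniformly convex and smooth real Banach space $X$ with duality mapping $J$. For maximal monotone operators $A:H\to2^H$ and $B:X\to2^{X^*}$, put $C=A^{-1}0$ and $D=B^{-1}0$. The split common null point problem [5] asks for a point of $F=C\cap T^{-1}D$. When $A$ and $B$ are the normal cone operators $N_C$ and $N_D$, this is the split feasibility problem of Censor and Elfving [6]. Takahashi and Yao [16] solved the problem with a Banach target by a hybrid method. Dadashi obtained the following result by the shrinking projection technique, which goes back to [15].

**Theorem 1.1** [8, Theorem 3.1]. *Suppose that $F\ne\emptyset$. Write $J_\lambda$ for the resolvent of $A$ and $Q_\mu$ for the metric resolvent of $B$. Starting from $x_1\in H$ and $C_0=H$, let*

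$$\begin{cases}z_n=J_{\lambda_n}(x_n-\lambda_nT^*J(Tx_n-Q_{\mu_n}Tx_n)),\\ y_n=\alpha_nx_n+(1-\alpha_n)z_n,\\ C_n=\{z\in C_{n-1}:\langle y_n-z,x_n-y_n\rangle\ge0\},\\ x_{n+1}=P_{C_n}x_1,\end{cases}\tag{1.1}$$

*where*

$$\|T\|\le2\alpha_n,\quad\sup_n\alpha_n<1,\quad\lambda_n<1,\quad\inf_n\lambda_n>0,\quad\inf_n\mu_n>0.\tag{1.2}$$

*Then $x_n\to z_0:=P_Fx_1$ in norm.*

We have shifted the first index of [8] by one. We call the inequality added at step $n$ the $n$th *cut*.

An equivalent renorming of $X$ leaves $F$ and $z_0$ unchanged, but it changes the iterates. Does a smoother norm give a faster algorithm? Worst-case bounds in convex optimisation improve with smoothness (see [10]), so one might expect this. We show that the opposite can happen for (1.1).

A *multiplier* is a functional $g\in N_D(Tz_0)$ with $x_1-z_0-T^*g\in N_C(z_0)$. We call the problem, together with its starting point, *degenerate* if there is no multiplier. This is the typical situation when the constraints meet tangentially. Convergence is *linear* if $\limsup_n\|x_n-z_0\|^{1/n}<1$. For constant $\mu_n$ we prove three results.

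* If $X$ is 2-uniformly smooth with constant $K$ and $\inf_n4\alpha_n/\lambda_n>K\|T\|^2$, then convergence is never linear on a degenerate problem (Theorem 3.1). For a Hilbert target, the step condition follows from (1.2).
* If $X$ is not 2-uniformly smooth and $\dim X\ge3$, then for all constant parameters $\alpha\in[\frac12,1)$ and $\lambda\in(0,1)$, convergence is linear on some degenerate problem with $H=\mathbb R^2$ (Theorem 3.3).
* On one explicit degenerate problem, with uniformly distributed steps and any starting point off the axes, replacing $\ell_2^3$ by $\ell_p^3$ with $1<p<3/2$ turns at best polynomial convergence into almost sure linear convergence (Theorem 3.5).

In both constructions, the function $\operatorname{dist}(Tx,D)$ has a nearly flat valley leading to $z_0$, and cuts made on the valley floor are very shallow. A rough norm makes the iterates overshoot the floor. They then stay on the slopes, where the cuts are deep, and stored cuts from opposite slopes meet far down the valley.

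The closest earlier results known to us concern other iterations. Luke, Teboulle and Thao [11] derive error bounds from linear convergence of fixed point iterations such as alternating projections. Those iterations have no memory, whereas (1.1) stores every cut. Pang gives slow examples for Haugazeau's method, which stores two half-spaces [13], and proves finite convergence under conical assumptions when supporting half-spaces of the individual sets are stored [12]. Davis, Drusvyatskiy and Jiang [9] obtain nearly linear convergence along flat valleys by inserting long adaptive steps into gradient descent. Here the algorithm and its step sizes are left as they are, and only the norm changes.

## 2. Preliminaries

We keep the notation and assumptions of Theorem 1.1, and suppose from now on that $\mu_n=\mu$ is constant. Write $Q=Q_\mu$, so that $\mu^{-1}J(v-Qv)\in B(Qv)$ for $v\in X$. The mapping $J$ is a bijection and $J^{-1}$ is norm continuous. If $B=N_D$, then $Q$ is the metric projection $P_D$, and a point $u\in D$ equals $P_Dv$ if and only if

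$$\langle J(v-u),u'-u\rangle\le0\quad\text{for all }u'\in D.\tag{2.1}$$

These facts can be found in [7, 14].

**Definition 2.1.** Let $K(X)\in[1,\infty]$ be the least $K$ such that

$$\|v+h\|^2\le\|v\|^2+2\langle Jv,h\rangle+K\|h\|^2\quad\text{for all }v,h\in X.\tag{2.2}$$

The space $X$ is 2-uniformly smooth exactly when $K(X)<\infty$. One has $K(\ell_p^3)=p-1$ for $p\ge2$ and $K(\ell_p^3)=\infty$ for $1<p<2$ (see [18]). The next lemma is a case of the Baillon–Haddad theorem [1].

**Lemma 2.2.** *Inequality (2.2) is equivalent to*

$$\|Jv-Jv'\|^2\le K\langle Jv-Jv',v-v'\rangle\quad\text{for all }v,v'\in X.\tag{2.3}$$

**Proof.** The function $\psi=\frac12\|\cdot\|^2-\langle Jv,\cdot\rangle$ is least at $v$. So (2.2) gives

$$\psi(v)\le\inf_h\Big\{\psi(v')+\langle Jv'-Jv,h\rangle+\frac K2\|h\|^2\Big\}=\psi(v')-\frac1{2K}\|Jv-Jv'\|^2.$$

Exchanging $v$ and $v'$ and adding gives (2.3). Conversely, (2.3) makes $J$ Lipschitz with constant $K$, and integration along a segment gives (2.2). □

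For $x\in H$, put

$$Mx=T^*J(Tx-QTx),\qquad\rho(x)=\|Tx-QTx\|,\qquad r(x)=\operatorname{dist}(Tx,D).$$

Clearly $\|Mx\|\le\|T\|\rho(x)$.

**Lemma 2.3.** *For $x,u\in H$,*

$$\langle Mx,x-u\rangle\ge\rho(x)^2-\rho(x)r(u).\tag{2.4}$$

*If $K=K(X)<\infty$, then also*

$$\|Mx-Mu\|^2\le K\|T\|^2\langle Mx-Mu,x-u\rangle.\tag{2.5}$$

**Proof.** Let $v=Tx-QTx$ and $v'=Tu-QTu$. Then

$$\langle Mx,x-u\rangle=\|v\|^2+\langle Jv,QTx-P_DTu\rangle+\langle Jv,P_DTu-Tu\rangle.$$

The middle term is nonnegative because $B$ is monotone, and (2.4) follows. Monotonicity of $B$ also gives $\langle Mx-Mu,x-u\rangle\ge\langle Jv-Jv',v-v'\rangle$, so (2.3) implies (2.5). □

We measure progress with the concave function

$$\Delta(x)=d^2-\|x-x_1\|^2=2\langle x_1-z_0,x-z_0\rangle-\|x-z_0\|^2,\qquad d=\|x_1-z_0\|.$$

Write $\Delta_n=\Delta(x_n)$ and $e_n=x_n-z_n$.

**Lemma 2.4.** *If $w\in(A+M)u$, then*

$$\frac{\langle y_n-u,x_n-y_n\rangle}{(1-\alpha_n)\lambda_n}\ge\langle w+Mx_n-Mu,\,x_n-u-e_n\rangle+\frac{\alpha_n}{\lambda_n}\|e_n\|^2.\tag{2.6}$$

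*Moreover, $F\subset C_n$, the sequence $\{\Delta_n\}$ is nonincreasing and*

$$\|x_n-z_0\|^2\le\Delta_n\le2d\|x_n-z_0\|.\tag{2.7}$$

*If $x_1\notin F$, then $x_n\ne z_0$ for all $n$.*

**Proof.** We have $\langle y_n-u,x_n-y_n\rangle=(1-\alpha_n)(\langle e_n,z_n-u\rangle+\alpha_n\|e_n\|^2)$. Since $\lambda_n^{-1}e_n-Mx_n\in Az_n$ and $w-Mu\in Au$, monotonicity of $A$ gives (2.6).

For $u\in F$ we may take $w=Mu=0$. By (2.4), the right side of (2.6) is then at least $(\alpha_n/\lambda_n-\frac14\|T\|^2)\|e_n\|^2$, and the coefficient is positive by (1.2). Each cut therefore either is vacuous or holds strictly on $F$. Thus $F\subset\operatorname{int}C_n$, so $P_{C_n}x_1=z_0$ only if $x_1=z_0$. The other assertions follow from $x_n=P_{C_{n-1}}x_1$, the inclusions $z_0\in C_n\subset C_{n-1}$ and the formula for $\Delta$. □

We also need the exact penalty description of multipliers (compare [4]).

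**Lemma 2.5.** *For $N\ge0$, a multiplier of norm at most $N$ exists if and only if $\Delta(v)\le2Nr(v)$ for all $v\in C$.*

**Proof.** If $g$ is a multiplier and $v\in C$, then

$$\tfrac12\Delta(v)\le\langle x_1-z_0,v-z_0\rangle\le\langle g,Tv-Tz_0\rangle\le\langle g,Tv-P_DTv\rangle\le\|g\|r(v).$$

Conversely, the stated inequality says that $z_0$ minimises the continuous convex function $\frac12\|\cdot-x_1\|^2+Nr$ on $C$. The subdifferential of $\operatorname{dist}(\cdot,D)$ at $Tz_0$ is $\{g\in N_D(Tz_0):\|g\|\le1\}$, so the sum and chain rules give the multiplier. □

Finally, suppose that $A=0$ and $B=N_D$. With $\sigma_n=(1-\alpha_n)\lambda_n$, the $n$th cut becomes

$$\langle Mx_n,x_n-z\rangle\ge\sigma_n\|Mx_n\|^2,\tag{2.8}$$

so the orbit depends on the parameters only through $\sigma_n$. In this case $M$ is the gradient of $\frac12r^2$. Indeed, this continuous convex function is majorised by $\frac12\|T(\cdot)-P_DTx\|^2$, with equality at $x$, so $Mx$ is its only subgradient there.

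## 3. Main results

We first show that, for a 2-uniformly smooth target, the size of the multipliers limits the speed of every orbit. Let $\Lambda$ be the infimum of the norms of the multipliers, with $\Lambda=\infty$ for a degenerate problem.

**Theorem 3.1.** *Suppose that $x_1\notin F$, that $K=K(X)<\infty$ and that*

$$\gamma:=\inf_n\frac{4\alpha_n}{\lambda_n}-K\|T\|^2>0.$$

*Then, for all $n$ and all $v\in C$,*

$$(\Delta_n-\Delta_{n+1})(\Delta(v)-\Delta_n)\le\frac{d^2}{\gamma}\,r(v)^2.\tag{3.1}$$

*If $\Lambda>0$, then*

$$\liminf_{n\to\infty}\|x_n-z_0\|^{1/n}\ge1-\frac{d^2}{\gamma\Lambda^2}.\tag{3.2}$$

*In particular, convergence is not linear if the problem is degenerate.*

**Proof.** We test the cuts at a regularised solution in the sense of Browder [3]. By (2.5), $M$ is monotone and Lipschitz, so $A+M$ is maximal monotone. Its zero set is $F$, since $-Mx\in Ax$ implies $0\ge\langle Mx,x-z_0\rangle\ge\rho(x)^2$. For $\tau>0$, put

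$$u_\tau=(I+\tau(A+M))^{-1}x_1,\qquad w_\tau=\tau^{-1}(x_1-u_\tau)\in(A+M)u_\tau.$$

The map $\tau\mapsto u_\tau$ is continuous, and $u_\tau\to z_0$ as $\tau\to\infty$ [2, Ch. 23]. For every $x\in H$,

$$2\tau\langle w_\tau,x-u_\tau\rangle=\Delta(x)-\Delta(u_\tau)+\|x-u_\tau\|^2.\tag{3.3}$$

If $v\in C$, then monotonicity of $A$ and (2.4) give $\langle w_\tau,v-u_\tau\rangle\le\langle Mu_\tau,v-u_\tau\rangle\le\frac14r(v)^2$. Hence

$$\Delta(v)-\Delta(u_\tau)\le\tfrac12\tau\,r(v)^2.\tag{3.4}$$

Taking $v=z_0$ shows that $\Delta(u_\tau)\ge0$, that is, $\tau\|w_\tau\|\le d$.

Fix $n$. Since $\Delta_n>0$, continuity provides $\tau$ with

$$\Delta(u_\tau)+\frac{2d^2}{\gamma\tau}=\Delta_n.$$

Write $u=u_\tau$ and $w=w_\tau$. For $k\le n$ we have $\Delta_k\ge\Delta_n$, so (3.3) gives

$$\langle w,x_k-u\rangle\ge\frac{d^2}{\gamma\tau^2}\ge\frac{\|w\|^2}{\gamma}.$$

By (2.5), $\langle Mx_k-Mu,x_k-u-e_k\rangle\ge-\frac14K\|T\|^2\|e_k\|^2$. The right side of (2.6) at step $k$ is therefore at least

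$$\frac{\|w\|^2}{\gamma}-\|w\|\|e_k\|+\frac\gamma4\|e_k\|^2\ge0.$$

Thus $u\in C_n$, and so $\Delta_{n+1}\ge\Delta(u)$. This gives $0\le\Delta_n-\Delta_{n+1}\le2d^2/(\gamma\tau)$. Also $\Delta(v)-\Delta_n\le\frac12\tau r(v)^2$ by (3.4), and (3.1) follows.

Now let $0<N<\Lambda$. By Lemma 2.5, some $v\in C$ has $\Delta(v)>2Nr(v)$. Since $\Delta_n\to0$, the point

$$v_n=z_0+\frac{2\Delta_n}{\Delta(v)}(v-z_0)$$

lies in $C$ for large $n$. Concavity of $\Delta$ and convexity of $r$ give $\Delta(v_n)\ge2\Delta_n$ and $r(v_n)\le\Delta_n/N$. Applying (3.1) to $v_n$, we obtain

$$\frac{\Delta_{n+1}}{\Delta_n}\ge1-\frac{d^2}{\gamma N^2}$$

for large $n$. Use (2.7) and let $N\uparrow\Lambda$ to get (3.2). □

**Remark 3.2.** If $X$ is a Hilbert space, then (1.2) already gives $\gamma\ge\|T\|(2-\|T\|)>0$.

The coefficient $1$ of $d^2/(\gamma\Lambda^2)$ in (3.2) cannot be reduced. Take $H=X=\mathbb R$, $A=0$, $B=N_{\{0\}}$, $Tx=\varepsilon x$, $\alpha_n=\frac12$ and $\lambda_n=\lambda$. Then $x_{n+1}=(1-\frac12\lambda\varepsilon^2)x_n$, while $d^2/(\gamma\Lambda^2)=\lambda\varepsilon^2/(2-\lambda\varepsilon^2)\sim\frac12\lambda\varepsilon^2$ as $\varepsilon\to0$.

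For the converse, we prescribe an orbit and its gradients first and then fit a convex set to them. This is the idea behind convex interpolation [17].

**Theorem 3.3.** *Let $\dim X\ge3$, $\alpha\in[\frac12,1)$, $\lambda\in(0,1)$ and $\sigma=(1-\alpha)\lambda$. Suppose that $\sigma K(X)\ge100$, which holds in particular if $X$ is not 2-uniformly smooth. Then there are an operator $T:\mathbb R^2\to X$ of norm one, a compact convex set $D\subset X$ and a point $x_1\in\mathbb R^2$ such that the problem with $A=0$ and $B=N_D$ is solvable and degenerate, and the orbit of (1.1) with $\alpha_n=\alpha$ and $\lambda_n=\lambda$ satisfies*

$$\lim_{n\to\infty}\frac{\|x_{n+1}-z_0\|}{\|x_n-z_0\|}<1.$$

**Proof.** *Step 1: the operator.* Put $K_0=96/\sigma$, so that $K(X)>1+K_0$. We claim that there are unit vectors $v_+,v_-$ such that, with $g_\pm=Jv_\pm$,

$$\|g_+-g_-\|^2>K_0\delta,\qquad\text{where }\delta=\langle g_+-g_-,v_+-v_-\rangle.$$

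Otherwise, for all unit vectors $v_\pm$ and all $\xi\ge\zeta\ge0$, the Cauchy–Schwarz inequality would give

$$\|\xi g_+-\zeta g_-\|^2\le\big(\xi-\zeta+\sqrt{K_0\xi\zeta\delta}\,\big)^2\le(1+K_0)\big((\xi-\zeta)^2+\xi\zeta\delta\big).$$

The last bracket equals $\langle\xi g_+-\zeta g_-,\xi v_+-\zeta v_-\rangle$. Lemma 2.2 would then give $K(X)\le1+K_0$, a contradiction.

Put $\eta=\frac16\|g_+-g_-\|$ and $a=\sigma\eta^2\in(0,1)$. Since $\delta$ is the sum of the two nonnegative numbers $1-\langle g_\pm,v_\mp\rangle$,

$$\delta<\tfrac38a,\qquad\langle g_\pm,v_\mp\rangle\ge1-\delta.\tag{3.5}$$

Let $g_0=\frac12(g_++g_-)$. The functional $g_+-g_-$ vanishes at some point $v_0$ of the segment $[v_-,v_+]$, and $\langle g_0,v_0\rangle>\frac12$ by (3.5). Choose a unit vector $b_0$ with $\langle g_+-g_-,b_0\rangle=6\eta$, and set

$$b=\frac13\Big(b_0-\frac{\langle g_0,b_0\rangle}{\langle g_0,v_0\rangle}v_0\Big).$$

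Then $\|b\|<1$ and $\langle g_\pm,b\rangle=\pm\eta$. As $\dim X\ge3$, there is a nonzero $b'\in\ker g_+\cap\ker g_-$. Scale it so that $T(s,t)=sb'+tb$ has norm one. The vectors $b$ and $b'$ are independent, so there is $h\in X^*$ with

$$T^*h=(\eta,0),\qquad\text{while}\qquad T^*g_\pm=(0,\pm\eta).$$

*Step 2: the intended orbit.* For $\nu\in(0,1)$ and integers $i\ge0$, put

$$c=\frac{1+\nu^2}{2(1-\nu)},\qquad\chi_i=c(2\nu^{i+1}-\nu^2)+(-\nu^2)^i.$$

Direct calculation gives $\chi_1=\chi_2>\chi_i$ for $i\ge3$, and $\chi_0-\chi_1=(1+\nu)(1+\nu^2)$. The ratio $(\chi_0-\chi_1)/\chi_0$ tends to $1$ as $\nu\to0$ and to $0$ as $\nu\to1$. Fix $\nu$ so that it equals $a$. Then $a\chi_0<4$, and (3.5) gives

$$\delta\chi_0<\tfrac32.\tag{3.6}$$

Let $\varepsilon>0$ be small. For $j\ge1$, put $R_j=\chi_0\nu^{2j}$ and define the affine function

$$L_j(s,t)=c\big((\varepsilon s)^2-(\varepsilon s-\nu^{j+1})^2\big)+(-1)^jt.$$

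Its gradient is $q_j=(\varepsilon_j,(-1)^j)$, where $\varepsilon_j=2c\varepsilon\nu^{j+1}$. Define

$$x_k=(\nu^k/\varepsilon,\,(-1)^k\nu^{2k})\quad(k\ge2),\qquad x_1=(s_1,t_1)=x_2+aR_1\frac{q_1}{\|q_1\|^2}.$$

For $k\ge\max\{j,2\}$ we have $L_j(x_k)=\nu^{2j}\chi_{k-j}$. Together with the definition of $x_1$, this gives

$$L_j(x_j)=R_j,\qquad L_j(x_k)\le(1-a)R_j\quad(k>j),\tag{3.7}$$

with equality for $k=j+1$ and $k=j+2$.

Let $\pi_i=1$ for odd $i$ and $\pi_i=0$ for even $i$. We claim that there is $c_0>0$ such that, for all small $\varepsilon$ and all $j\ne k$,

$$R_k-L_j(x_k)-\pi_{j-k}\delta R_k\ge c_0(\nu^{2j}+\nu^{2k}).\tag{3.8}$$

For $k\ge2$ the left side equals $\nu^{2k}\beta_{j-k}$, where

$$\beta_i=c\big((1-\nu^{i+1})^2-(1-\nu)^2\big)+\pi_i(2-\delta\chi_0).$$

For even $i\ne0$ we have $|1-\nu^{i+1}|>1-\nu$, so $\beta_i>0$. For odd $i$, positivity follows from $c(1-\nu)^2\le\frac12$ and (3.6). Also, $\beta_i/(1+\nu^{2i})$ has a positive lower limit as $i\to\pm\infty$. This proves (3.8) for $k\ge2$.

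As $\varepsilon\to0$, the point $(\varepsilon s_1,t_1)$ tends to $(\nu^2,-\nu^2(1+\nu+\nu^3))$. For $k=1$, the left side of (3.8) therefore tends, uniformly in $j\ge2$, to

$$c(\nu^2-\nu^{j+1})^2+\pi_{j-1}\nu^2\big(2(1+\nu+\nu^3)-\delta\chi_0\big)\ge c(\nu^2-\nu^3)^2.$$

This proves the claim.

*Step 3: the set.* Let $g_j=g_++\varepsilon_jh$ for even $j\ge2$ and $g_j=g_-+\varepsilon_jh$ for odd $j\ge1$. Then $T^*g_j=\eta q_j$. Put

$$u_j=Tx_j-\frac{\eta R_j}{\|q_j\|^2}J^{-1}g_j,\qquad D=\overline{\operatorname{conv}}\{u_j:j\ge1\}.$$

Since $u_j\to0$, the set $D$ is compact and contains $0$. With $\omega_{jk}=\langle g_j,J^{-1}g_k\rangle/\|q_k\|^2$,

$$\eta^{-1}\langle g_j,u_k-u_j\rangle=L_j(x_k)-\omega_{jk}R_k+(\omega_{jj}-1)R_j.$$

By continuity of $J^{-1}$ and (3.5), we have $\omega_{jj}=1+o(1)$ and $\omega_{jk}\ge1-\pi_{j-k}\delta-o(1)$ as $\varepsilon\to0$, uniformly in $j$ and $k$. So (3.8) shows that, for small $\varepsilon$, $\langle g_j,u_k-u_j\rangle\le0$ for all $j,k$. By (2.1), $P_DTx_j=u_j$. Hence $Mx_j=\eta^2R_jq_j/\|q_j\|^2$, and the cut (2.8) made at $x_j$ is exactly

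$$L_j(z)\le(1-a)R_j.$$

*Step 4: the algorithm produces this orbit.* Suppose that it has produced $x_1,\dots,x_n$. By (3.7), our point $x_{n+1}$ lies in $C_n$. The $n$th cut is active there, and so is the $(n-1)$th if $n\ge2$. It remains to check that $x_1-x_{n+1}$ lies in the cone generated by the active normals.

For $n=1$ this holds by the definition of $x_1$. For $n\ge2$, the cone generated by $q_{n-1}$ and $q_n$ contains every $(s,t)$ with $s\ge\varepsilon_1|t|$. The first coordinate of $x_1-x_{n+1}$ is at least $(\nu^2-\nu^3)/\varepsilon$, and the second has modulus at most $6$. So the condition holds for all $n$ once $\varepsilon$ is small.

Thus $x_n\to0\in F$, so $z_0=0$, and $\|x_{n+1}\|/\|x_n\|\to\nu$. Finally, $\Delta(x_n)\sim2s_1\nu^n/\varepsilon$ with $s_1>0$, whereas $r(x_n)=\|Tx_n-u_n\|=O(\nu^{2n})$. By Lemma 2.5, there is no multiplier. □

**Corollary 3.4.** *For a uniformly convex and smooth space $X$ with $\dim X\ge3$, the following are equivalent.*

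1. *$X$ is 2-uniformly smooth.*
2. *There are constant parameters $\alpha\in[\frac12,1)$, $\lambda\in(0,1)$ and $\mu>0$ such that, for every solvable problem with target $X$ and $\|T\|=1$ and every starting point, linear convergence of (1.1) implies that a multiplier exists.*

**Proof.** If $K(X)<\infty$, apply Theorem 3.1 with $\alpha=\frac12$ and $\lambda<\min\{1,2/K(X)\}$, noting that $0$ is a multiplier when $x_1\in F$. If $K(X)=\infty$, apply Theorem 3.3. □

For $A=0$, $B=N_D$ and $\|T\|=1$, the parameters $(\alpha,\lambda)$ give the same orbit as $(\frac12,2\sigma)$. So Theorem 3.1 excludes linear convergence on such degenerate problems when $\sigma K(X)<1$. The condition $\sigma K(X)\ge100$ in Theorem 3.3 is therefore of the right order.

The set in Theorem 3.3 was fitted to one orbit. We now show that the acceleration also occurs on a fixed problem, without tuning the starting point or the steps.

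**Theorem 3.5.** *Let $m>1$, $H=\mathbb R^2$, $X=\ell_p^3$, $A=0$ and $B=N_D$, where*

$$T(s,t)=(s,t,0),\qquad D=\{(\xi,0,\zeta):\zeta\ge|\xi|^m\}.$$

*Let $x_1=(s_1,t_1)$ with $s_1t_1\ne0$. Take $\alpha_n=\alpha\in[\frac34,1)$ and $\lambda_n\in[\lambda',\lambda'']$, where $0<\lambda'<\lambda''<1$. Then $F=\{0\}$, the problem is degenerate, and the following hold.*

(i) *If $p\ge2$ and $(p-1)(1-\alpha)\lambda''<1$, in particular if $2\le p\le5$, then for every choice of $\{\lambda_n\}$,*
$$\liminf_{n\to\infty}n^{1/(2m-2)}\|x_n\|>0.$$

(ii) *If $1<p<3/2$ and the $\lambda_n$ are independent and uniformly distributed on $[\lambda',\lambda'']$, then there are constants $b>0$ and $\nu\in(0,1)$ such that*
$$\mathbb P(\|x_n\|>b\nu^n)\le2^{-n}\quad\text{for all }n.$$
*Consequently, convergence is almost surely linear.*

**Proof.** Since $\|T\|\le\sqrt2$, condition (1.2) holds. Clearly $F=\{0\}$, and $0<\|x_n\|\le d$ by Lemma 2.4. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p,m,x_1,\alpha,\lambda',\lambda''$.

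We have $r(s,t)=(\phi(s)^p+|t|^p)^{1/p}$, where $\phi(s)=r(s,0)$ is convex. A point of $D$ has either $|\xi-s|\ge|s|/2$ or $\zeta\ge(|s|/2)^m$. Hence

$$\min\{|s|/2,(|s|/2)^m\}\le\phi(s)\le|s|^m,$$

and convexity gives $|\phi'(s)|\le2^m|s|^{m-1}$. It follows that, for $0<\|(s,t)\|\le d$,

$$r\asymp|s|^m+|t|,\qquad|\partial_sr|\lesssim r^{1-1/m},\qquad|\partial_tr|=(|t|/r)^{p-1}\le1.\tag{3.9}$$

For $v=(\varepsilon s_1,0)$ we have $\Delta(v)=(2\varepsilon-\varepsilon^2)s_1^2$ and $r(v)\le|\varepsilon s_1|^m$. Letting $\varepsilon\downarrow0$ in Lemma 2.5 shows that the problem is degenerate.

(i) Here $\|T\|=1$. Replacing $(\alpha,\lambda_n)$ by $(\frac12,2\sigma_n)$ preserves the orbit and (1.2), and makes $\gamma=\inf_n\sigma_n^{-1}-(p-1)$ positive. For large $n$, the point $v=(2\Delta_n/s_1,0)$ has $\Delta(v)\ge2\Delta_n$ and $r(v)\lesssim\Delta_n^m$. So (3.1) gives

$$\Delta_n-\Delta_{n+1}\lesssim\Delta_n^{2m-1}.$$

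Since $0<\Delta_n\to0$, the increments of $\Delta_n^{2-2m}$ are bounded. Now (i) follows from (2.7).

(ii) Write $x_n=(s_n,t_n)$, $r_n=r(x_n)$ and $q_n=\nabla r(x_n)$. Put

$$\theta_n=|t_n|/r_n\in[0,1],\qquad\beta=2p-2\in(0,1),$$

so that $\|q_n\|^2\ge\theta_n^\beta$. By (2.7), (3.9) and the identity $2s_1s_n=\Delta_n+\|x_n\|^2-2t_1t_n$,

$$|s_n|\lesssim\Delta_n+|t_n|,\qquad\Delta_n^m\lesssim r_n\lesssim\Delta_n^m+|t_n|.\tag{3.10}$$

The numbers $\sigma_n$ are independent and uniform on a compact interval $S\subset(0,\frac14)$. By (2.8), the $j$th cut is

$$\langle q_j,z\rangle\le h_j:=\langle q_j,x_j\rangle-\sigma_jr_j\|q_j\|^2.\tag{3.11}$$

Convexity gives $\langle q_j,x_j\rangle\ge r_j$, and $\|q_j\|^2\le2$. Hence $h_j\ge r_j/2$.

*Step 1: the next iterate is unlikely to be close to the valley $t=0$.* We show that there is a constant $\kappa\ge1$ such that, whenever $\theta_n>0$,

$$\mathbb P(\theta_{n+1}\le\varepsilon\mid\sigma_1,\dots,\sigma_{n-1})\le\kappa\varepsilon\theta_n^{-\beta}\quad\text{for all }\varepsilon>0.\tag{3.12}$$

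Fix $\sigma_1,\dots,\sigma_{n-1}$, and let $w(\sigma)=(s(\sigma),t(\sigma))$ be the value of $x_{n+1}$ when $\sigma_n=\sigma\in S$. Since $x_n$ violates the new cut, $w(\sigma)$ lies on the boundary line of that cut. Let $f(\sigma)$ be the projection of $x_1$ onto this line. Then $f$ is affine, with $f'=-r_nq_n$.

The line meets $C_{n-1}$ in the set

$$\{f(\sigma)+\zeta q_n^\perp:\zeta_-(\sigma)\le\zeta\le\zeta_+(\sigma)\},$$

where $\zeta_-$ is a maximum and $\zeta_+$ a minimum of finitely many affine functions. (An empty maximum is $-\infty$ and an empty minimum is $+\infty$.) Therefore $w=f+\zeta q_n^\perp$ with $\zeta=\max\{\zeta_-,0\}+\min\{\zeta_+,0\}$.

The zeros of $\zeta$ form an interval, possibly empty. On each of the at most two remaining subintervals of $S$, the function $\zeta$ equals $\zeta_-$ or $\zeta_+$, so $t$ is convex or concave there. Thus $S$ splits into at most six intervals on which $t$ is monotone. Moreover, $w$ is continuous and piecewise affine. On each piece, either $w=f$ or $w$ moves along the boundary of an earlier cut.

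By (3.10), there is a constant $c_1>0$ with $r_j\ge4c_1\Delta_n^m$ for all $j\le n$. We claim that, apart from finitely many $\sigma$,

$$|t(\sigma)|\le c_1\Delta_n^m\quad\text{implies}\quad|t'(\sigma)|\gtrsim\Delta_n^m\theta_n^\beta.\tag{3.13}$$

Where $w=f$, this follows from $|t'|=r_n\theta_n^{p-1}$. Suppose instead that $w$ moves along the boundary of cut $j<n$. By (3.10), applied at step $n+1$, we have $|s(\sigma)|\lesssim\Delta_n$. Also

$$\tfrac12r_j\le h_j=\langle q_j,w\rangle\le|\partial_sr(x_j)|\,|s(\sigma)|+\tfrac14r_j,$$

so $|\partial_sr(x_j)|\gtrsim\Delta_n^{m-1}$. From $\langle q_j,w'\rangle=0$ we get $|s'|\lesssim\Delta_n^{1-m}|t'|$. Since $\langle q_n,w'\rangle=-r_n\|q_n\|^2$, estimates (3.9) and (3.10) yield

$$r_n\theta_n^\beta\le r_n\|q_n\|^2\lesssim\big((r_n/\Delta_n^m)^{1-1/m}+1\big)|t'|\lesssim\frac{r_n}{\Delta_n^m}|t'|.$$

This proves (3.13).

By (3.10), there is a constant $\varepsilon_0>0$ such that $\theta_{n+1}\le\varepsilon\le\varepsilon_0$ implies both $|t_{n+1}|\lesssim\varepsilon\Delta_n^m$ and $|t_{n+1}|\le c_1\Delta_n^m$. By (3.13), the corresponding values of $\sigma$ have measure $\lesssim\varepsilon\theta_n^{-\beta}$ in each interval of monotonicity. This gives (3.12) for $\varepsilon\le\varepsilon_0$. Taking $\kappa\ge1/\varepsilon_0$ covers larger $\varepsilon$.

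*Step 2: many cuts are deep.* Since $\theta_1>0$, (3.12) shows that almost surely every $\theta_n$ is positive. Put $Z_n=\theta_n^\beta/\theta_{n+1}$. By (3.12),

$$\mathbb E(Z_n^{1/2}\mid\sigma_1,\dots,\sigma_{n-1})\le\int_0^\infty\min\{1,\kappa u^{-2}\}\,du=2\sqrt\kappa.$$

Hence $\mathbb E\prod_{k\le n}Z_k^{1/2}\le(2\sqrt\kappa)^n$. By Markov's inequality, with probability at least $1-2^{-n}$,

$$(16\kappa)^n\ge\prod_{k=1}^nZ_k\ge\theta_1\prod_{k=1}^n\theta_k^{\beta-1}.\tag{3.14}$$

Put $\theta_*=(\theta_1/(16\kappa))^{2/(1-\beta)}$, and call $k$ *good* if $\theta_k\ge\theta_*$. Since $\beta<1$, (3.14) implies $\prod_{k\le n}\theta_k\ge\theta_*^{n/2}$. So at least $n/2$ of the indices $k\le n$ are good.

*Step 3: each scale contains boundedly many good indices.* Let $j<k$ be good, with $r_j,r_k\in(R/2,R]$. Since $x_k\in C_j$, (3.11) and (3.9) give

$$R\lesssim\langle q_j,x_j-x_k\rangle\lesssim R^{1-1/m}|s_j-s_k|+|t_j-t_k|.$$

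For such indices, the points $(s_j/R^{1/m},t_j/R)$ are therefore uniformly separated. By (3.9), they lie in a fixed bounded subset of the plane. Their number is thus at most a constant $N$, independent of $R$.

All the $r_k$ are at most $\sqrt2\,d$. On the event (3.14), counting dyadic scales shows that some $k\le n$ has $r_k\lesssim2^{-n/(2N)}$. Then

$$\|x_n\|^2\le\Delta_n\le\Delta_k\lesssim r_k^{1/m}\lesssim2^{-n/(2Nm)}.$$

This proves the probability estimate, and the Borel–Cantelli lemma gives the almost sure statement. □

**Remark 3.6.** The rough norm alone does not explain (ii). If $m\ge2$ and $1<p<2$, a bounded orbit of the plain iteration $x_{n+1}=x_n-\lambda_nMx_n$ satisfies $|s_{n+1}-s_n|=O(|s_n|^{mp-1})$. Since $mp-1>1$, it cannot converge linearly unless some $s_n$ is zero.

Step 2 uses $2p-2<1$, and we have not determined the almost sure rate in this example for $3/2\le p<2$. Theorem 3.3 does apply to those spaces, with a different problem.
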